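# A Nested Splitting Solver of Optimal Angular Complexity for Forward-Peaked Transport in Convex Media of Bounded Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs a deterministic solver for the discrete ordinates transport equation in 2-D and 3-D geometry whose cost does not grow with the anisotropy of the scattering. It uses a variant of the self-adjoint and m-accretive splitting (SAS) iteration in which the shift is an operator. The shifted equation is moved to a coarser set of directions and solved by the same iteration.

With $L$ directions, halving the residual in a suitable dual norm takes $O(L)$ one-direction sweeps and vector operations, $O(L^{1/2+\varepsilon})$ scalar diffusion solves and $O(1)$ products with the collision operator. The constants are independent of the spatial mesh, the optical thickness, the scattering ratio and the phase function. Pure scattering and the Fokker–Planck limit are included.

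The directions must be evenly spread. The collision operator must be within a fixed factor of that of a homogeneous medium whose kernel is nonincreasing in the scattering angle and constant below the angular mesh width. Streaming, with vacuum boundaries, is either exact on a bounded convex domain or discretized by a tensor-product scheme on a box.

## 1 Introduction

The transport of neutrons, photons and charged particles leads to equations $(S+A)u=q$, where the collision operator $S$ is self-adjoint and nonnegative and the streaming operator $A$ is m-accretive. With $L$ discrete directions, the inversion of $\alpha I+A$ consists of $L$ independent one-direction sweeps. Together they form a full sweep, which is the usual unit of cost.

Awono and Tagoudjeu [2, 3] analyzed the SAS iteration and a minimal residual method built on it. Their bounds depend only on the spectrum of $S$. The SAS bound gives about $(\lambda_{\max}/\lambda_{\min})^{1/2}$ full sweeps per digit. This number is large in highly scattering media, where the standard remedy is diffusion synthetic acceleration (DSA) [1]. It is also large for forward-peaked scattering, and is at least of order $L^{1/2}$ in the Fokker–Planck limit. In that limit DSA is ineffective.

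Morel and Manteuffel [13] overcame the second difficulty in slab geometry with an angular multigrid method of spectral radius about 0.6. Its extension to two dimensions by Pautz, Morel and Adams [15] was unstable. Filtering restored stability, but the spectral radius was then not bounded away from one in the Fokker–Planck limit (see [18]). Later angular multigrid methods perform well in experiments [6, 12, 18].

On the theoretical side, Dölz, Palii and Schlottbom [9] proved a contraction factor equal to the scattering ratio for anisotropic scattering. Schlottbom [16] recently proved that DSA converges uniformly in the optical thickness for isotropic scattering on convex domains of bounded contrast. We know of no published proof, in more than one space dimension, that a bounded number of full sweeps suffices uniformly in the anisotropy.

Theorem 3.6 proves this, under the restrictions stated in the abstract and made precise in (a1)–(a3). It needs in addition $O(L^{1/2+\varepsilon})$ diffusion solves, and it is also uniform in the thickness and the scattering ratio. For the step, diamond and tensor-product discontinuous Galerkin (DG) schemes with $N$ spatial unknowns, one iteration costs
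$$O\big(NL+NL^{1/2+\varepsilon}\log(2+\tau)\big)$$
arithmetic operations and $O(1)$ products with $S$, where $\tau$ is a discrete optical thickness (Corollary 4.3). The leading term is the number of unknowns.

The mechanism is as follows. Coarsening the angular scale of the scattering by a factor $m$ changes $S$ by a relative condition number $O(m^2)$. The square-root rate of SAS bridges this gap in about $m$ steps, whatever the operator $A$. The sphere is two-dimensional, so each step needs $m^2$ times fewer directions. The costs of the levels therefore form a convergent geometric series.

This way of balancing iteration counts against coarsening is that of Axelsson and Vassilevski [4] for symmetric problems; see [14] for its use with aggregation. Operator shifts in splitting methods appear in [5], and the explicit variant used here is in substance that of Chen and Wei [8]. Our change of directions is related to the two-grid methods of [11]. Its analysis uses discrete forms of velocity averaging [10] and hypoellipticity [7], and an extension into an absorbing exterior, as in [16].

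Section 2 treats the iteration with an operator shift. Section 3 presents the nested method and its convergence analysis. Section 4 verifies the assumptions for the transport equation and counts operations, and Section 5 concludes.

## 2 The SAS Iteration with an Operator Shift

Let $H$ be a complex Hilbert space, let $A$ be m-accretive, and let $S$ be bounded, self-adjoint and nonnegative. We consider
$$Tu=q,\qquad T=S+A. \tag{1}$$
For a nonnegative self-adjoint operator $Z$ we write $|u|_Z=(Zu,u)^{1/2}$.

Let $W$ and $\Lambda$ be bounded, self-adjoint and nonnegative, with $W+\Lambda$ boundedly invertible. We use the dual pair of norms
$$|||u|||=|u|_{W+\Lambda},\qquad \|f\|_*=|f|_{(W+\Lambda)^{-1}}. \tag{2}$$
A linear map $B:H\to D(A)$ has *defect* $\delta$ for $T$ if $\|f-TBf\|_*\le\delta\|f\|_*$ for all $f$. In that case $\nu$ *residual corrections* $u\leftarrow u+B(f-Tu)$, started from zero, give a map of defect $\delta^\nu$.

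Suppose that for some $\mu\ge1$,
$$Z\le S\le\mu^2Z,\qquad\text{where } Z=W/(1+\mu). \tag{3}$$
The SAS iteration with shift $W$ would invert $W+S$ and $W+A$ alternately. We replace the first inversion by an averaging, and the second by an approximate inverse $B$ of $W+A$. Put $Y=S-Z$, so that $\mu Z-Y=W-S$. Starting from $u^{(0)}=x^{(0)}=0$, compute
$$\begin{cases}
u^{(k+1/2)}=(\mu x^{(k)}+u^{(k)})/(1+\mu),\\
u^{(k+1)}=Bg^{(k)},\qquad g^{(k)}=q+\mu Zu^{(k)}-Yu^{(k+1/2)},\\
x^{(k+1)}=(\mu x^{(k)}+u^{(k+1)})/(1+\mu).
\end{cases} \tag{4}$$
This is a scheme of the type studied in [8]. We need it for semidefinite shifts and inexact solves.

**Proposition 2.1** *Assume (3). Suppose that $W+A$ and $T$ are invertible and that, on $D(A)$,*
$$|||u|||\le C_0\|(W+A)u\|_*,\qquad |||u|||\le C_0\mu\|Tu\|_*.$$
*There is $C$, depending only on $C_0$, such that if $B$ has defect $\delta\le1/(C\mu^{3/2})$ for $W+A$, then for $n\ge1$ the map $q\mapsto u^{(n)}$ has, for $T$, the defect*
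$$C\big(\mu^3e^{-n/(8\mu)}+\mu^5\delta\big). \tag{5}$$

**Proof.** Let $\|q\|_*=1$ and $u^*=T^{-1}q$, and put
$$\eta_k^2=|u^{(k)}-u^*|_Z^2+|x^{(k)}-u^*|_Y^2 .$$
Since $S\le\mu W$, we have $\eta_0=|u^*|_S\le C\mu^{3/2}$.

Consider first one step with $B=(W+A)^{-1}$. Let $v,x$ be the errors of $u^{(k)},x^{(k)}$, and let $v_+,x_+$ be the new errors. Then
$$(W+A)v_+=\mu Zv-Y\Big(x_+-\frac{v_+-v}{1+\mu}\Big),\qquad v_+=x_++\mu(x_+-x).$$
Take the real part of the inner product of the first equation with $v_+$. Accretivity gives
$$\eta_{k+1}^2+\frac\mu2\Big(\eta_{k+1}^2-\eta_k^2+|v_+-v|_Z^2+|x_+-x|_Y^2\Big)\le\frac{|v_+-v|_Y\,|v_+|_Y}{1+\mu}.$$
We have $Y\le(\mu^2-1)Z$ and $|v_+|_Y^2\le(1+\mu)(|x_+|_Y^2+\mu|x_+-x|_Y^2)$. The right side is therefore at most
$$\frac\mu2|v_+-v|_Z^2+\frac12|x_+|_Y^2+\frac\mu2|x_+-x|_Y^2 .$$
Hence $(1+\mu)\eta_{k+1}^2\le\mu\eta_k^2$, and so $\eta_{k+1}\le(1-\frac1{4\mu})\eta_k$.

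For an inexact step, let $\rho^{(k)}=g^{(k)}-(W+A)u^{(k+1)}$ and $z=(W+A)^{-1}\rho^{(k)}$. The new pair differs from that of the exact step by $(z,z/(1+\mu))$. This changes $\eta_{k+1}$ by at most $|z|_W\le C_0\delta\|g^{(k)}\|_*$. For every $y$ we have
$$\|\mu Zy\|_*\le\sqrt\mu\,|y|_Z,\qquad \|Yy\|_*\le\sqrt\mu\,|y|_Y .$$
Also $|u^{(k+1/2)}-u^*|_Y\le2\eta_k$. It follows that $\|g^{(k)}\|_*\le1+3\sqrt\mu(\eta_k+\eta_0)$. The bound on $\delta$ now gives $\eta_{k+1}\le(1-\frac1{8\mu})\eta_k+C\delta\mu^2$. Thus
$$\eta_k\le C\mu^{3/2}e^{-k/(8\mu)}+C\delta\mu^3,\qquad \|g^{(k)}\|_*\le C\mu^2.$$
Finally,
$$q-Tu^{(k+1)}=\rho^{(k)}+\mu Z(u^{(k+1)}-u^{(k)})+Y(u^{(k+1/2)}-u^{(k+1)}).$$
Its dual norm is at most $C\delta\mu^2+C\mu^{3/2}(\eta_k+\eta_{k+1})$, which proves (5). $\square$

## 3 Nested Iteration Method

### 3.1 Nested algorithm

Let $\mathcal V$ be a Hilbert space of functions of position. Let $\mathcal Q$ be a set of directions $\omega_1,\dots,\omega_L\in\mathbb S^2$ with positive weights $w_i$ of sum one. We take $H=\mathcal V^L$, with $\|u\|^2=\sum w_i\|u_i\|^2$, and $(Au)_i=A_{\omega_i}u_i$.

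Let $\mathcal P_0=\{\mathbb S^2\}$. For $j\ge1$, divide each face of the cube $[-1,1]^3$ into $4^{j-1}$ equal squares and project them radially onto the sphere. This gives nested partitions $\mathcal P_j$ into cells, with boundary points assigned consistently. We write $P\sim P'$ if two cells share a side, and $w(P)$ for the weight of the directions in $P$. Points in equal or adjacent cells of $\mathcal P_j$ are within distance $t_j=9\cdot2^{-j}$.

We make three assumptions.

**(a1)** The operators $A_v$, for $v\in\mathbb R^3$ with $|v|\le1$, are m-accretive on $\mathcal V$. There are a Hilbert space $\mathcal K\supset\mathcal V$ and strongly commuting self-adjoint operators $\xi=(\xi_1,\xi_2,\xi_3)$ on $\mathcal K$ such that
$$(\alpha I+A_v)^{-1}=[(\alpha+iv\cdot\xi)^{-1}]\qquad(\alpha>0).$$
Here $[f(\xi)]=\chi f(\xi)|_{\mathcal V}$, and $\chi$ is the orthogonal projection onto $\mathcal V$. Moreover, $[\min(1,|\xi|^2)]$ is boundedly invertible.

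**(a2)** We have $\sum w_i\omega_i=0$. There are $J\ge3$ and $c_0\ge1$ such that $4^{-J}/c_0\le w(P)\le c_04^{-J}$ for all $P\in\mathcal P_J$.

**(a3)** There are $a\ge0$, $\varrho\ge1$ and a nonincreasing function $\kappa\ge0$ on $[0,\infty)$, positive and constant on $[0,t_J]$, such that $S_\kappa\le S\le\varrho S_\kappa$, where
$$(S_\kappa u,u)=a\|u\|^2+\frac12\sum_{i,i'}w_iw_{i'}\,\kappa(|\omega_i-\omega_{i'}|)\,\|u_i-u_{i'}\|^2 .$$

We call $\varrho$ the contrast. From now on, $C$, $C_1$ and $C_2$ denote constants at least one that depend only on $c_0$, and $\simeq$ denotes equivalence up to such constants. By the spectral theorem, $|f|\le g$ implies
$$|([f]y,z)|\le|y|_{[g]}\,|z|_{[g]}. \tag{6}$$

**Coarse directions.** For $j\le J$, the set $\mathcal Q_j$ has one vector for each cell $P\in\mathcal P_j$. It is the centroid $v_P=w(P)^{-1}\sum_{\omega_i\in P}w_i\omega_i$, with weight $w(P)\simeq4^{-j}$. We say that it belongs to $P$ and to the cells containing $P$. For $j>J$ we put $\mathcal Q_j=\mathcal Q$. The space $H$ and the operator $A$ are defined on each of these sets as above.

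**Coarse collision operators.** Let $j\le J$, and consider any set $\mathcal Q_{j'}$ with $j'\ge j$. Let $u_P$ be the weighted mean of $u$ over $P$, and let $\Pi_j$ replace $u$ by its means over the cells of $\mathcal P_j$. Define the self-adjoint operator $F_j$ by
$$(F_ju,u)=\|(I-\Pi_j)u\|^2+4^{-j}\sum_{P\sim P'\text{ in }\mathcal P_j}\|u_P-u_{P'}\|^2 .$$
Then $0\le F_j\le CI$. Let $\mathcal W_k$ be the class of operators
$$W=a'I+\sum_{j=0}^kb_jF_j,\qquad a',b_j\ge0,\qquad \alpha:=a'+\sum_jb_j>0. \tag{7}$$
With such an operator we associate
$$\Pi=\Pi_k,\quad G=\alpha I-W,\quad R=(\alpha I+A)^{-1},\quad \Lambda=\Big[\min\Big(\alpha,\frac{|\xi|^2}{4^k\alpha}\Big)\Big],$$
and the norms (2). The operators $W$, $\Pi$ and $\Lambda$ commute, and
$$G=\Pi G\Pi,\quad \|G\|\le C\alpha,\quad W\ge\alpha(I-\Pi),\quad \|f\|^2\le C\alpha\|f\|_*^2. \tag{8}$$
The range of $\Pi$, the action of $W$ on it, and its norms are the same for all direction sets. We identify these ranges.

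**Proposition 3.1** *(i) For $j\le k\le J$ we have $F_k\le C_1F_j$ and $F_j\le C_14^{k-j}F_k$.*

*(ii) There is $Z\in\mathcal W_{J-3}$ such that $Z\le S\le C\varrho Z$.*

**Proof.** (i) Adjacent cells of $\mathcal P_k$ lie in equal or adjacent cells of $\mathcal P_j$, and each adjacent pair in $\mathcal P_j$ arises at most $C4^{k-j}$ times. Hence $|\Pi_ju|_{F_k}\le C|u|_{F_j}$. Since also $|(I-\Pi_j)u|_{F_k}\le C\|(I-\Pi_j)u\|$, the first inequality follows.

Both operators are the identity on the range of $I-\Pi_k$, so for the second inequality we may assume $u=\Pi_ku$. Let $j\ge1$ and $P\sim P'$ in $\mathcal P_j$. The cells of $\mathcal P_k$ inside $P\cup P'$ form a rectangular grid with sides $2^{k-j}$ and $2^{k-j+1}$. The Poincaré inequality on this grid gives $z\in\mathcal V$ such that
$$\sum_{\tilde P}\|u_{\tilde P}-z\|^2\le C4^{k-j}\sum_{\tilde P\sim\tilde P'}\|u_{\tilde P}-u_{\tilde P'}\|^2 ,$$
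where the sums run over the grid. After multiplication by $C4^{-k}$, the left side bounds both $4^{-j}\|u_P-u_{P'}\|^2$ and the contribution of $P$ to $\|(I-\Pi_j)u\|^2$. Summing over the pairs proves the inequality. For $j=0$, use $F_0\le CF_1$, which holds because the six faces form a connected graph.

(ii) Put $\kappa_0=0$ and $\kappa_j=\kappa(t_j)$ for $j\ge1$. For $0\le t\le2$,
$$\sum_{j=1}^J(\kappa_j-\kappa_{j-1})\mathbf 1_{t\le t_j}\le\kappa(t)\le\sum_{j=1}^J(\kappa_j-\kappa_{j-1})\mathbf 1_{t\le2t_j}.$$
Let $\mathcal N_t(u)$ be the sum of $w_iw_{i'}\|u_i-u_{i'}\|^2$ over the pairs with $|\omega_i-\omega_{i'}|\le t$. Keeping only pairs in equal or adjacent cells and using Jensen's inequality, we get $4^{-j}|u|_{F_j}^2\le C\mathcal N_{t_j}(u)$.

Conversely, only boundedly many cells lie within $2t_j$ of a given cell, and each is joined to it by a chain of boundedly many adjacent cells. Passing through the cell means along these chains gives $\mathcal N_{2t_j}(u)\le C4^{-j}|u|_{F_j}^2$. Together with (i), this yields
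$$S_\kappa\simeq aI+\sum_{j=1}^J4^{-j}(\kappa_j-\kappa_{j-1})F_{\min(j,J-3)}.$$
Take for $Z$ a small fixed multiple of the right side. $\square$

**Levels.** Fix integers $r\ge3$ and $s\ge1$, and put $m=2^s$ and $\mu=C_1m$. With $Z$ and $C$ from Proposition 3.1(ii), let
$$\mu_0=(C\varrho)^{1/2},\qquad W_0=(1+\mu_0)Z,\qquad k_0=J-3 .$$
If $k_l>0$ and $W_l\in\mathcal W_{k_l}$ is written as in (7), define
$$k_{l+1}=\max(k_l-s,0),\qquad W_{l+1}=\frac{1+\mu}{C_1m^2}\Big(a'I+\sum_jb_jF_{\min(j,k_{l+1})}\Big). \tag{9}$$
By Proposition 3.1, condition (3) holds for the pair $(S,W_0)$ with parameter $\mu_0$. It holds for each pair $(W_l,W_{l+1})$ with parameter $\mu$. The problem of level $l$ is to invert $W_l+A$ on the directions $\mathcal Q_{k_l+r}$.

**Transfer.** Let $W\in\mathcal W_k$ with $k+r\le J$. Primes will mark operators on $\mathcal Q_{k+r}$. Given an approximate inverse $B'$ of $W+A'$, we define an approximate inverse $f\mapsto u$ of $W+A$ on a finer set by
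$$u_1=R(I-\Pi)f,\quad g=\Pi f+Gu_1,\quad v=B'g,\quad y=\Pi(\alpha I+A')v,\quad u=u_1+Ry. \tag{10}$$

Given integers $n$ and $\nu$, the solver $B_l$ of level $l$ is the following.

> **begin**
>
> If $k_l=0$, use the diffusion-accelerated iteration of Proposition 3.5.
>
> Otherwise, perform $n$ steps of (4) with $S=W_l$ and $W=W_{l+1}$. In each step, $B$ consists of $\nu$ residual corrections with the map (10), in which $B'=B_{l+1}$. If $k_{l+1}+r>J$, use $B_{l+1}$ itself in place of (10).
>
> **end.**

The preconditioner $\mathcal B$ for (1) consists of $n_0$ steps of (4) with $W=W_0$ and parameter $\mu_0$. Each of these steps uses $\nu_0$ residual corrections with $B_0$.

**Units of cost.** A *vector operation* is a linear combination of two elements of $\mathcal V$. A *diffusion solve* is one application of a self-adjoint operator $\mathcal D$ on $\mathcal V$ such that
$$\mathcal D\simeq E^{-1},\qquad E=a'I+[\min(\alpha,|\xi|^2/\alpha)], \tag{11}$$
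where $0\le a'\le\alpha$ are given. Section 4 provides such operators.

An operator (7) is applied with $O(1)$ vector operations per direction, by passing up and down the nested partitions. The operator $A$ never has to be applied. Indeed, each output is a linear combination of sweeps $Ry$, and $ARy=y-\alpha Ry$ can be carried along with it.

### 3.2 Convergence results

We begin with two properties of the directions in a cell.

**Proposition 3.2** *Let $k\le J-3$, $P\in\mathcal P_k$, $\zeta\in\mathbb R^3$ and $\theta=\min(1,2^{-k}|\zeta|)$.*

*(i) If $j\ge k+3$, the vectors $\omega$ of $\mathcal Q_j$ that belong to $P$ and satisfy $|\omega\cdot\zeta|\ge\theta/C$ have total weight at least $w(P)/C$.*

*(ii) If $k+r\le J$ and $j\ge k+r$, the means over $P$ of $\varphi(\omega)=(1+i\omega\cdot\zeta)^{-1}$ on $\mathcal Q_j$ and on $\mathcal Q_{k+r}$ differ by at most $C2^{-r}\theta^2$.*

**Proof.** We may assume $\zeta\ne0$. Put $e=\zeta/|\zeta|$.

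(i) If $k=0$, replace $P$ by one face. We may then suppose that $P$ comes from a square of side $\sigma\simeq2^{-k}$ in the face $\{(x,y,1)\}$. There $\omega\cdot e$ equals $\ell=e_1x+e_2y+e_3$, up to a factor between $1/\sqrt3$ and $1$.

Let $\ell_0$ be the value of $\ell$ at the centre of the square, and let $\beta=|e_1|+|e_2|$. Then $|\ell_0|\ge1-2\beta$. On one of the four corner squares of side $\sigma/4$, the function $\ell$ has constant sign and
$$|\ell|\ge|\ell_0|+\beta\sigma/4\ge\sigma/16 .$$
Since the sign is constant, the resulting bound on $|\omega\cdot e|$ also holds for the centroids belonging to this subcell. Its weight is at least $w(P)/C$.

(ii) In each subcell $\tilde P\in\mathcal P_{k+r}$, expand $\varphi$ about $v_{\tilde P}$. The linear term has mean zero, so the two means differ by at most $C4^{-k-r}|\zeta|^2$. This proves the claim when $\theta<1$.

For $\theta=1$, let $I_{\tilde P}$ be the interval of values of $\omega\cdot\zeta$ on the closure of $\tilde P$. It also contains the values at the centroids. A circle $\{\omega\cdot\zeta=t\}$ has length at most $C2^{-k}$ inside the closure of $P$. The subcells have diameter at most $C2^{-k-r}$ and area at least $4^{-k-r}/C$, so the circle meets at most $C2^r$ of them. Thus each $t$ lies in at most $C2^r$ of the intervals $I_{\tilde P}$.

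The function $(1+it)^{-1}$ has total variation $\pi$. Its oscillations over these intervals therefore sum to at most $C2^r$. Since $w(\tilde P)/w(P)\le C4^{-r}$, the claim follows. $\square$

The next result supplies the hypotheses of Proposition 2.1.

**Proposition 3.3** *Let $W\in\mathcal W_k$ with $k\le J-3$, and consider a set $\mathcal Q_j$ with $j\ge k+3$. Let $\mu\ge1$, and let $\tilde S$ be self-adjoint with $W/(2\mu)\le\tilde S\le\mu W$. Then $\tilde S+A$ is invertible, and*
$$|||u|||\le C\mu\|(\tilde S+A)u\|_*\qquad(u\in D(A)). \tag{12}$$

**Proof.** Let $z$ be a scalar function of the direction. For the vectors described in Proposition 3.2(i),
$$\theta|z_P|\le|z(\omega)-z_P|+C|\omega\cdot\zeta|\,|z(\omega)|.$$
Squaring and summing with the weights gives
$$\theta^2\|z\|^2\le C\big(\|(I-\Pi)z\|^2+\|(\omega\cdot\zeta)z\|^2\big). \tag{13}$$

Let $u\in D(A)$ and $y=(\alpha I+A)u$. Define $U=(\alpha+i\omega\cdot\xi)^{-1}y$, which has values in $\mathcal K$. By (a1), $\chi U=u$. Hence
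$$\alpha\|U\|^2=\operatorname{Re}(y,U)=\operatorname{Re}(y,u)=\alpha\|u\|^2+\operatorname{Re}(Au,u).$$
It follows that
$$\alpha\|U-u\|^2=\operatorname{Re}(Au,u),\qquad i(\omega\cdot\xi)U=Au-\alpha(U-u).$$
By the spectral theorem, (13) applies to $U$ with $\zeta=\xi/\alpha$. The symbol of $\Lambda$ is then $\alpha\theta^2\le\alpha$. Writing $u=U-(U-u)$ and using (8), we obtain
$$|u|_\Lambda^2\le C\big(|u|_W^2+\operatorname{Re}(Au,u)+\alpha^{-1}\|Au\|^2\big). \tag{14}$$

Now let $f=(\tilde S+A)u$ and $e=\operatorname{Re}(f,u)\le\|f\|_*|||u|||$. Then $|u|_W^2+\operatorname{Re}(Au,u)\le2\mu e$. Since $\|\tilde S\|\le C\mu\alpha$, we also have
$$\|Au\|^2\le2\|f\|^2+2\|\tilde Su\|^2\le C\alpha(\|f\|_*^2+\mu e).$$
So (14) gives $|||u|||^2\le C(\mu\|f\|_*|||u|||+\|f\|_*^2)$, which implies (12). The operator $\tilde S+A$ is m-accretive and bounded below, and is therefore invertible. $\square$

We can now show that the directions may be coarsened, with an error that does not depend on the coefficients.

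**Proposition 3.4** *Let $W\in\mathcal W_k$, $k+r\le J$ and $j\ge k+r$. If $B'$ has defect $\delta\le1$ for $W+A'$, then the map (10) has defect $C_2(\delta+2^{-r})$ for $W+A$ on $\mathcal Q_j$.*

**Proof.** Put $\mathcal Rf=\Pi f+GR(I-\Pi)f$. Then $g=\mathcal Rf=f-(W+A)u_1$. We first show that
$$\|\mathcal Rf\|_*\le C\|f\|_*. \tag{15}$$
Over the vectors belonging to a cell of $\mathcal P_k$, the function $(\alpha-i\omega\cdot\xi)^{-1}$ varies by at most $C\alpha^{-1}\min(1,2^{-k}|\xi|/\alpha)$. For any $p\in H$, the function $Gp$ is constant on these cells. Therefore
$$\|(I-\Pi)R^*Gp\|\le C\alpha^{-3/2}|Gp|_\Lambda\le C\alpha^{-1/2}|p|_\Lambda .$$
By (8), $|(GR(I-\Pi)f,p)|\le C\|f\|_*|||p|||$. Since $\|\Pi f\|_*\le\|f\|_*$, this proves (15). The argument applies on every direction set, and in particular to $\mathcal R'$.

Let $\rho=g-(W+A')v$, so that $(\alpha I+A')v=g-\rho+Gv$. It follows that
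$$y=g-\Pi\rho+Gv,\qquad v=R'y-R'(I-\Pi)\rho .$$
With $K=\Pi R\Pi$ and $K'=\Pi R'\Pi$, the residual of (10) is
$$f-(W+A)u=g-y+GRy=\mathcal R'\rho+G(K-K')y. \tag{16}$$
By (15), the first term has dual norm at most $C\delta\|f\|_*$.

On each cell, $\alpha(K-K')$ is the compression to $\mathcal V$ of the difference of means in Proposition 3.2(ii), with $\zeta=\xi/\alpha$. By (6),
$$|(G(K-K')y,p)|\le C2^{-r}\alpha^{-2}|y|_\Lambda|Gp|_\Lambda\le C2^{-r}\alpha^{-1}|y|_\Lambda\,|||p|||.$$
Proposition 3.3 on the coarse set gives $|v|_\Lambda\le C\|g-\rho\|_*$. Hence, by (8) and (15),
$$|y|_\Lambda\le\alpha^{1/2}\|g-\Pi\rho\|+C\alpha|v|_\Lambda\le C\alpha\|f\|_* .$$
The second term of (16) thus has dual norm at most $C2^{-r}\|f\|_*$. $\square$

On the last level the scattering is isotropic, and a damped form of DSA applies.

**Proposition 3.5** *Let $W\in\mathcal W_0$, $j\ge3$ and $0<\delta\le1/2$. A map of defect $\delta$ for $W+A$ on $\mathcal Q_j$ is obtained with at most $C\log(1/\delta)$ full sweeps on $\mathcal Q_j$ and as many diffusion solves.*

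**Proof.** Here $G=b\Pi$ with $b=\alpha-a'$. Compute $u_1$ and $g$ as in (10). Then $g$ is independent of the direction, and $\|g\|_*\le C\|f\|_*$ by (15). On functions independent of the direction, $W+\Lambda$ is the operator $E$ of (11).

For $\phi\in\mathcal V$, the residual of $u=u_1+\alpha R\phi$ is $g-\mathcal E\phi$, where
$$\mathcal E=\Big[a'+b\sum_\omega w_\omega\frac{i\omega\cdot\zeta}{1+i\omega\cdot\zeta}\Big],\qquad\zeta=\xi/\alpha .$$
The sum runs over $\mathcal Q_j$ with its weights. Put $\theta=\min(1,|\zeta|)$. By Proposition 3.2(i), the real part of the sum is at least $\theta^2/C$. Its modulus is at most $\theta^2$, because each fraction has modulus at most one, the directions have mean zero, and
$$\frac{it}{1+it}=it+\frac{t^2}{1+it}.$$
With (6), this gives
$$\operatorname{Re}(\mathcal E\phi,\phi)\ge|\phi|_E^2/C,\qquad|(\mathcal E\phi,\psi)|\le|\phi|_E|\psi|_E .$$
Hence the step $\phi\leftarrow\phi+t\mathcal D(g-\mathcal E\phi)$ multiplies $|g-\mathcal E\phi|_{\mathcal D}^2$ by at most $1-t/C+Ct^2$. Take $t=1/(2C^2)$, start from $\phi=0$, and use $|\cdot|_{\mathcal D}\simeq\|\cdot\|_*$. $\square$

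**Theorem 3.6 (Convergence and cost)** *Assume (a1)–(a3), and let $0<\varepsilon<1/2$. The parameters of the algorithm can be chosen, depending only on $c_0$, $\varepsilon$ and $\varrho$, so that the iteration*
$$u^{(0)}=0,\qquad u^{(i+1)}=u^{(i)}+\mathcal B(q-Tu^{(i)})$$
*satisfies, in the norms associated with $W_0$ and with $u^*=T^{-1}q$,*
$$\|q-Tu^{(i)}\|_*\le2^{-i}\|q\|_*,\qquad|||u^*-u^{(i)}|||\le C\sqrt\varrho\,2^{-i}\|q\|_*. \tag{17}$$
*If $a>0$, then also*
$$|u^*-u^{(i)}|_S\le C\varrho\,2^{-i}|q|_{S^{-1}}. \tag{18}$$
*With $M=C(c_0,\varepsilon)\sqrt\varrho\,\log^2(2\varrho)$, one iteration uses at most*

- *$ML$ one-direction sweeps and $ML$ vector operations,*
- *$ML^{1/2+\varepsilon}$ diffusion solves,*
- *$M$ products with $S$.*

**Proof.** Put $\delta_0=1/(4C_2)$, and fix $r\ge3$ with $C_22^{-r}\le1/4$. We show by backward induction that $B_l$ has defect $\delta_0$ for $W_l+A$ in the norm of $W_l$. On the last level this follows from Proposition 3.5.

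Suppose that the claim holds on level $l+1$. By Proposition 3.4, the map (10) has defect $1/2$ for $W_{l+1}+A$ on the directions of level $l$. If $k_{l+1}+r>J$, the two sets coincide and $B_{l+1}$ itself has this property. The residual corrections reduce the defect to $2^{-\nu}$. By Propositions 3.3 and 2.1, for $\nu$ large enough, $B_l$ has the defect (5) with $\delta=2^{-\nu}$, in the norm of $W_{l+1}$.

The prefactor in (9) lies between $1/m$ and $2/m$. Hence $\Lambda_l/m\le\Lambda_{l+1}\le m^3\Lambda_l$. Together with (3), this gives
$$\frac{W_l+\Lambda_l}{Cm}\le W_{l+1}+\Lambda_{l+1}\le Cm^3(W_l+\Lambda_l).$$
Passing to the norm of $W_l$ therefore multiplies the defect by at most $Cm^2$. Since $\mu=C_1m$, the defect $\delta_0$ is reached with $n\le Cm\log m$ and $\nu\le C\log m$. This closes the induction.

One call of $B_l$ makes $\gamma=n\nu\le Cm\log^2m$ calls of $B_{l+1}$. The constant $C$ does not depend on $m$, so we can fix $s$ such that
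$$\gamma\le m^{1+2\varepsilon}. \tag{19}$$

Every cell of $\mathcal P_J$ contains a direction, so $4^J\le L$. Also $k_l\le J-(l-1)s$. It follows that level $l$ has at most $2\cdot4^{r+s}m^{-2l}L$ directions. This remains true when $k_l+r>J$, since then $4^{r+s}m^{-2l}\ge1$.

Apart from its recursive calls, $B_l$ uses a bounded number of sweeps and vector operations per direction. By (19), their total number in one call of $B_0$ is at most
$$C(c_0,\varepsilon)\,L\sum_{l\ge0}(\gamma/m^2)^l\le C'(c_0,\varepsilon)\,L .$$
The last level has index at most $J/s+1$. It is therefore visited at most $(m2^J)^{1+2\varepsilon}\le m^2L^{1/2+\varepsilon}$ times, and each visit uses a bounded number of diffusion solves.

Finally, apply Propositions 3.3 and 2.1 to the pair $(S,W_0)$. They show that $\mathcal B$ has defect $1/2$ for $T$, with $n_0\le C\mu_0\log(2\mu_0)$ and $\nu_0\le C\log(2\mu_0)$. This gives the operation counts and the first inequality in (17). The second inequality follows from (12). If $a>0$, then $S\le\mu_0W_0$ gives $|\cdot|_S\le\sqrt{\mu_0}\,|||\cdot|||$ and $\|q\|_*\le\sqrt{\mu_0}\,|q|_{S^{-1}}$, and (18) follows. $\square$

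In particular, $I-T\mathcal B$ has spectral radius at most $1/2$. The full minimal residual method in the norm of $H$, preconditioned from the right by $\mathcal B$, therefore has asymptotic convergence factor at most $1/2$. The order $L$ in the cost cannot be lowered, because the solution has $L$ components.

## 4 Application to Particle Transport

### 4.1 The transport equation

Let $\Omega\subset\mathbb R^d$, with $d=2$ or $3$, be bounded, open and convex. For $d=2$, only the first two components of a direction enter the streaming term. The single group discrete ordinates equation is
$$\omega_i\cdot\nabla u_i+\sigma_a(x)u_i+\sum_{i'}w_{i'}\,k(x,\omega_i,\omega_{i'})(u_i-u_{i'})=q_i, \tag{20}$$
with $u_i=0$ on the inflow boundary. The kernel $k$ is symmetric in the two directions. Assumption (a3) holds if $a\le\sigma_a\le\varrho a$ and
$$\kappa(|\omega_i-\omega_{i'}|)\le k(x,\omega_i,\omega_{i'})\le\varrho\,\kappa(|\omega_i-\omega_{i'}|)\qquad(i\ne i').$$
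The sizes of $a$ and $\kappa$ are unrestricted, and $a=0$ is pure scattering.

For example, take as directions the vertices of a centrally symmetric, shape-regular, quasi-uniform triangulation of the sphere with small mesh width $h$. Give them centrally symmetric weights comparable to $h^2$. Then (a2) holds with $2^{-J}$ comparable to $h$. The following scattering models satisfy (a3), with $\varrho$ depending only on the mesh regularity and on the spatial contrast of the coefficients.

1. **Henyey–Greenstein and screened Rutherford kernels.** In terms of $t=|\omega-\omega'|$, these are multiples of $((1-g)^2+gt^2)^{-3/2}$ and $(\eta+t^2)^{-2}$. Distinct directions are separated by a fixed multiple of $t_J$. Replacing $t$ by $\max(t,t_J)$ therefore changes the kernel by a bounded factor, uniformly in $0\le g<1$ and $\eta>0$.

2. **The Fokker–Planck operator.** Take any discretization of $-\sigma\Delta_\omega$ whose form is comparable to $\sigma\sum\|u_i-u_{i'}\|^2$, summed over the edges. Linear elements with lumped mass are an example. Directions within distance $t_J$ are joined by boundedly many edges, so we may take for $\kappa$ a multiple of $\sigma h^{-4}\mathbf 1_{[0,t_J]}$.

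3. **Nonnegative combinations of these**, as in Boltzmann–Fokker–Planck models.

**Proposition 4.1** *Exact streaming on $\mathcal V=L^2(\Omega)$ satisfies (a1). If $\Delta_D$ is the Dirichlet Laplacian, then (11) holds, with absolute constants, for*
$$\mathcal D=\alpha^{-1}I+(a'I-\alpha^{-1}\Delta_D)^{-1}.$$

**Proof.** Take $\mathcal K=L^2(\mathbb R^d)$, extend functions by zero, and let $\xi=-i\nabla$, with $\xi_3=0$ if $d=2$. A ray that leaves $\Omega$ does not return. Hence, for $x\in\Omega$,
$$(\alpha I+A_v)^{-1}f(x)=\int_0^\infty e^{-\alpha t}f(x-tv)\,dt,$$
which is the identity in (a1). A function supported in $\Omega$ has at most half of its squared Fourier norm in a sufficiently small fixed ball about the origin. Thus $[\min(1,|\xi|^2)]$ is boundedly invertible.

By Plancherel's theorem, the form of $[\min(\alpha,|\xi|^2/\alpha)]$ at $\phi$ is comparable to
$$\min_{z\in H^1(\mathbb R^d)}\ \alpha\|\phi-z\|^2+\alpha^{-1}\|\nabla z\|^2. \tag{21}$$
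Replace $z$ by $\min(1,\alpha\operatorname{dist}(x,\Omega^c))\,z$, which lies in $H_0^1(\Omega)$. Up to a constant factor, this adds to (21) at most $\alpha\int|z|^2$, taken over the inner boundary layer of width $1/\alpha$.

Cover this layer, with bounded overlap, by balls of radius $2/\alpha$ centred on $\partial\Omega$. By convexity, at least half of each ball lies outside $\Omega$. The Poincaré inequality on these balls bounds the added term by
$$C\Big(\alpha\int_{\Omega^c}|z|^2+\alpha^{-1}\|\nabla z\|^2\Big).$$
Since $\phi=0$ outside $\Omega$, the minimum (21) is comparable to the minimum over $H_0^1(\Omega)$. Therefore $E\simeq a'I+\min(\alpha,-\alpha^{-1}\Delta_D)$. As $a'\le\alpha$, the functional calculus for $\Delta_D$ gives (11). $\square$

### 4.2 Discretization and operation count

Now let $\Omega$ be a box with an arbitrary tensor-product grid. We consider schemes of the form
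$$\mathcal V=\mathcal V_1\otimes\dots\otimes\mathcal V_d,\qquad A_v=\sum_{j=1}^d\big(v_j^+D_j+v_j^-D_j^*\big),\qquad v_j^\pm=\max(\pm v_j,0). \tag{22}$$
Here $D_j$ is an invertible accretive matrix acting on the factor $\mathcal V_j$.

The upwind DG method with tensor-product polynomials has this form, and its degree zero case is the step scheme. The diamond difference scheme has this form too. In one dimension it is given by
$$u_i=\tfrac12(u_{i-1/2}+u_{i+1/2}),\qquad(Du)_i=(u_{i+1/2}-u_{i-1/2})/\Delta x_i,\qquad u_{1/2}=0 .$$
Summation by parts with the weights $\Delta x_i$ shows that $D^*$ is the scheme for the opposite direction. It also shows that $\operatorname{Re}(Du,u)$ is half the squared modulus of the outflow value. Galerkin projection and cell averaging of the coefficients preserve (a3).

**Proposition 4.2** *Every scheme (22) satisfies (a1).*

**Proof.** Sz.-Nagy's dilation theorem [17, Theorem I.8.1] states that a strongly continuous contraction semigroup on a Hilbert space is the compression of a strongly continuous unitary group on a larger Hilbert space. Thus, for $t\ge0$,
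$$e^{-tD_j}=\chi_je^{-it\xi_j}|_{\mathcal V_j},$$
with $\xi_j$ self-adjoint on a space $\mathcal K_j\supset\mathcal V_j$. Taking adjoints gives $e^{-tD_j^*}=\chi_je^{it\xi_j}|_{\mathcal V_j}$.

Let $\mathcal K$ be the tensor product of the $\mathcal K_j$, and put $\xi_3=0$ if $d=2$. On $\mathcal K$ the $\xi_j$ commute strongly, and $e^{-tA_v}=[e^{-itv\cdot\xi}]$. The Laplace transform gives the identity in (a1).

If $[\min(1,|\xi|^2)]\phi=0$, then $\xi_1\phi=0$. This implies $D_1\phi=0$, and so $\phi=0$. Since $\mathcal V$ is finite-dimensional, the operator is invertible. $\square$

Theorem 3.6 therefore holds for these schemes, uniformly in the grid and in the polynomial degree. Put $N=\dim\mathcal V$ and $\tau=\|S\|\,\|D_1^{-1}\|$. The matrix $D_1^{-1}$ is a discrete integration across the box, so $\tau$ is a discrete optical thickness.

**Corollary 4.3** *Assume (a2) and (a3), and let $0<\varepsilon<1/2$. For the step, diamond and tensor-product upwind DG schemes on a box, one iteration of Theorem 3.6 can be carried out with*
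$$O\big(NL+NL^{1/2+\varepsilon}\log(2+\tau)\big)$$
*arithmetic operations and $O(1)$ products with $S$. The constants depend only on $c_0$, $\varepsilon$, $\varrho$ and the polynomial degree.*

**Proof.** A one-direction sweep and a vector operation each cost $O(N)$. It remains to construct a diffusion solve. We have
$$\min(\alpha,|\xi|^2/\alpha)\simeq\sum_j\frac{\alpha\xi_j^2}{\alpha^2+\xi_j^2}.$$
Writing $\operatorname{Re}X=(X+X^*)/2$, we obtain
$$E\simeq\sum_{j=1}^dE_j,\qquad E_j=\frac{a'}dI+\alpha\operatorname{Re}\big(D_j(\alpha I+D_j)^{-1}\big).$$
The $E_j$ commute and satisfy $0\le E_j\le2\alpha I$. For $X=D_1(\alpha I+D_1)^{-1}$, accretivity gives $\operatorname{Re}X\ge X^*X$. Also $X^{-1}=I+\alpha D_1^{-1}$. Hence $E_1\ge t_*I$, where $t_*=\alpha(1+\alpha\|D_1^{-1}\|)^{-2}$.

As in the classical ADI method for separable problems, we use geometric shifts. Let
$$\mathcal D=\sum_t\frac1t\prod_{j=1}^d\big(t(tI+E_j)^{-1}\big)^2 ,$$
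where $t$ runs over the numbers $2^it_*$ in $[t_*,4\alpha]$. On a joint eigenvector, let $x$ be the largest of the eigenvalues of $E_1,\dots,E_d$. Each term is at most $\min(1/t,t/x^2)$, and a term with $x\le t\le2x$ is at least $4^{-d}/(2x)$. So the sum is comparable to $1/x$, and (11) holds.

For the schemes considered, $D_j=\hat D\hat M^{-1}$ with banded matrices $\hat D$ and $\hat M$. For DG, $\hat M=I$. For the diamond scheme, $\hat M$ averages the edge values. With $\hat X=\alpha\hat M+\hat D$,
$$(tI+E_j)^{-1}=\hat X\big((t+a'/d)\hat X^*\hat X+\alpha\operatorname{Re}(\hat X^*\hat D)\big)^{-1}\hat X^*.$$
The middle matrix is banded and positive definite, so this operator is applied in $O(N)$ operations.

By (9), $\alpha$ does not increase from one level to the next, and hence $\alpha\le(1+\mu_0)\|S\|$. The sum defining $\mathcal D$ therefore has $O(\log(2+\tau))$ terms. The result now follows from Theorem 3.6. $\square$

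For a sparse Fokker–Planck discretization, a product with $S$ also costs $O(NL)$. The whole iteration then uses a bounded number of operations per unknown whenever $\log(2+\tau)\le L^{1/2-\varepsilon}$.

## 5 Conclusion

Nesting SAS iterations with operator shifts gives an angular multilevel method whose convergence factor is at most $1/2$ in two and three dimensions. Under (a1)–(a3), each iteration costs a bounded number of full sweeps and products with $S$, together with $o(L)$ diffusion solves. The bound holds from isotropic scattering to the Fokker–Planck limit, and from thin absorbing media to thick purely scattering ones.

The cost grows with the contrast like $\sqrt\varrho\,\log^2(2\varrho)$, so voids are excluded. Nonconvex domains and unstructured spatial meshes are not covered. Truncated Legendre expansions are covered only if they satisfy (a3), which we have not verified. The coarsening ratio is a large fixed constant, the constants have not been optimized, and no numerical experiments are reported.
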